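# A short proof of the oracle property of thresholding least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the oracle property of the thresholding least-squares estimator when $p=o(n)$, the main theorem of Giurcanu (2016). The original proof rests on a martingale central limit theorem for an F-statistic of growing dimension. Ours uses one variance inequality for projections, Markov's inequality, and Lyapunov's theorem. It removes an eigenvalue condition and gives a finite sample bound on the selection error. We also show that the printed statement can fail when all non-zero coefficients diverge, and we find the necessary and sufficient condition for that case.

**MSC 2010 subject classifications:** Primary 62J05; secondary 62E20.

**Keywords and phrases:** Regression models, thresholding least-squares, oracle property, variable selection.

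## 1. Introduction

A natural way to fit a sparse linear model is to run least-squares, discard the covariates with small t-statistics, and fit again. The result is the thresholding least-squares estimator (TLSE). Giurcanu (2016, Theorem 2.1) obtained its oracle property when the number of parameters, $p$, is of smaller order than the sample size, $n$, and the errors have four moments. His argument bounds the largest t-statistic by an F-statistic, using eigenvalue comparisons for Schur complements. It then derives the normal limit of that F-statistic by constructing a martingale array and controlling its third moments and conditional variances. We know of no other proof of the theorem. Our purpose is to prove it without any of these steps.

Selection by individual tests was studied by Bauer, Pötscher and Hackl (1988) and, for growing $p$, by Bunea, Wegkamp and Auguste (2006). Zheng and Loh (1997) used t-statistics to order a growing set of covariates. For normal errors, Pötscher and Schneider (2011) computed the coordinatewise selection probabilities of thresholding estimators and found that estimating the error variance can change their limits. The same effect underlies Section 2.2 below.

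Combining a moment inequality with a union bound is a familiar device in variable selection. It was used for the LASSO by Zhao and Yu (2006) and for information criteria by Kim, Kwon and Choi (2012). The closest result of this type is Theorem 1 of Zhang and Politis (2022), on thresholded ridge regression. It assumes more than four moments, a non-random threshold, and signals that exceed the threshold by a fixed factor, so it does not contain the theorem considered here. The use of small leverages to obtain asymptotic normality is classical (Huber, 1973). So is the variance formula for quadratic forms, which Giurcanu (2016) also applies to the residual variance.

In this paper, we observe that Giurcanu's conditions on the threshold, although tailored to the F-statistic, directly imply what a fourth moment union bound needs. A single variance inequality, applied to three kinds of projection, then controls the individual coefficients and both variance estimators. False inclusions and false exclusions are handled in one step. The only limit theorems needed for the oracle property are those of Lyapunov and Slutsky, and no lemma of the original paper is used. We do not treat that paper's further results on screening and the bootstrap.

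Section 2.1 presents the oracle property, Section 2.2 the case of unbounded coefficients, and Section 2.3 a consequence for the choice of threshold. All proofs are in the Appendix.

## 2. Thresholding least-squares

Let

$$Y=X\beta+\epsilon_{1:n},\tag{2.1}$$

where $X\in\mathbb R^{n\times p}$ is non-random with rows $X_i^T$, and $p<n$. The components of $\epsilon_{1:n}$ are independent copies of a variable $\epsilon$ whose law does not depend on $n$. The quantities $p$, $X$ and $\beta$ may depend on $n$, as may $\gamma$ and $a$ below.

The columns of $X$ are centered and standardized, so $\Omega=n^{-1}X^TX$ has unit diagonal. Its smallest and largest eigenvalues therefore satisfy $\rho_1\le1\le\rho_2$. Let $J_\beta$ and $K_\beta$ index the non-zero and the zero components of $\beta$, and let $q$ and $k=p-q$ be their sizes. Index sets used as subscripts select components, columns or blocks. The regularity conditions are those of Giurcanu (2016):

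**A.1** $\mathrm E(\epsilon)=0$, $\operatorname{var}(\epsilon)=\sigma^2>0$, and $\kappa=\mathrm E(\epsilon^4)/\sigma^4<\infty$;

**A.2** $\rho_1>0$, $\max_i\|X_i\|^2=O(p)$, and $p/(n\rho_1)\to0$.

In particular, $p=o(n)$. Write $\Omega^{-1}=(\omega_{ij})$, $\bar\beta=(X^TX)^{-1}X^TY$, and $\bar\sigma^2=\|Y-X\bar\beta\|^2/(n-p)$. For a thresholding parameter $\gamma>0$, let

$$\hat K=\{j:|\bar\beta_j|\le\gamma\, n^{-1/2}\bar\sigma\,\omega_{jj}^{1/2}\},\qquad \hat J=\{1,\dots,p\}\setminus\hat K .$$

The TLSE is given by $\hat\beta_{\hat K}=0$ and $\hat\beta_{\hat J}=(X_{\hat J}^TX_{\hat J})^{-1}X_{\hat J}^TY$. For a unit vector $a\in\mathbb R^p$, put

$$\hat\sigma^2=\frac{\|Y-X\hat\beta\|^2}{n-\operatorname{card}(\hat J)},\qquad \hat s=n^{-1}\hat\sigma^2a_{\hat J}^T\Omega_{\hat J\hat J}^{-1}a_{\hat J}.$$

With $\Delta=n^{1/2}\sigma^{-1}\rho_1^{1/2}\min_{j\in J_\beta}|\beta_j|-\gamma$, conditions (2.4a) and (2.4b) of Giurcanu (2016) read

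$$\frac{\rho_1\rho_2^{-1}\gamma^2-k}{k^{1/2}}\to\infty\tag{2.2a}$$

and

$$\frac{\rho_1\rho_2^{-1}\Delta^2-q}{q^{1/2}}\to\infty .\tag{2.2b}$$

The first is void when $k=0$, and the second when $q=0$.

Two conventions are implicit in the original statement. First, (2.2b) is understood with $\Delta>0$, since otherwise it would admit thresholds so large that every covariate is discarded. Second, $a_{J_\beta}\ne0$, since otherwise the studentized contrast is $0/0$ whenever the selection is correct.

### 2.1. The oracle property

Let $\xi=\epsilon_{1:n}/\sigma$. Lemma 2.1 is the only moment calculation we need.

**Lemma 2.1.** *Suppose that A.1 holds, and let $\Pi$ be a non-random orthogonal projection of rank $r$ in $\mathbb R^n$. Then $\|\Pi\xi\|^2$ has mean $r$ and variance at most $2\kappa r$.*

Let $\theta_j=n^{1/2}\beta_j/(\sigma\omega_{jj}^{1/2})$ be the population version of the $j$th t-statistic. Define its margin from the threshold by

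$$d_j=\gamma\quad(j\in K_\beta),\qquad d_j=|\theta_j|-\gamma\quad(j\in J_\beta).$$

Let $d=\min_jd_j$ and $v=\{\mathrm E(\bar\sigma^2/\sigma^2-1)^2\}^{1/2}$. Lemma 2.2 bounds the selection error for every design of full rank.

**Lemma 2.2.** *Suppose that A.1 holds, $\rho_1>0$, and $d>0$. Then $v^2\le2\kappa/(n-p)$ and*

$$\Pr(\hat K\ne K_\beta)\le48\kappa\sum_{j=1}^pd_j^{-4}+4\Big(\frac{\gamma v}{d}\Big)^2.\tag{2.3}$$

The last term accounts for the randomness of the threshold. It vanishes in the limit when

$$\gamma v/d\to0.\tag{2.4}$$

Theorem 2.1 is the oracle property. Its proof shows that (2.4) follows from the other conditions unless even the smallest non-zero coefficient is unbounded.

**Theorem 2.1.** *Suppose that A.1–A.2, (2.2a) and (2.2b) hold. If $\min_{j\in J_\beta}|\beta_j|$ is unbounded in $n$, suppose also that (2.4) holds. Then*

*(i) $\Pr(\hat K=K_\beta)\to1$; and*

*(ii) $\hat s^{-1/2}a^T(\hat\beta-\beta)\xrightarrow{d}N(0,1)$ for every sequence of unit vectors $a$ with $a_{J_\beta}\ne0$.*

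The minimum is bounded if the coefficients are bounded, and also if $\beta$ consists of the first $p$ terms of any fixed sequence. Whenever it is bounded, Theorem 2.1 is Giurcanu's theorem with the hypothesis $n\rho_1^2\to\infty$ removed.

### 2.2. Unbounded coefficients

Theorem 2.2 shows that nothing is lost by requiring (2.4) in the remaining case. Under the original paper's standing assumption that $p\to\infty$, the conclusion itself implies (2.4). This converse is not used in the proof of Theorem 2.1.

**Theorem 2.2.** *Suppose that A.1–A.2, (2.2a) and (2.2b) hold and that $p\to\infty$. If $\Pr(\hat K=K_\beta)\to1$, then (2.4) holds.*

Condition (2.4) can indeed fail. For $n\ge5$, take $\epsilon\sim N(0,1)$ and

$$p=\lfloor n^{1/2}\rfloor,\qquad X_{ij}=2^{1/2}\cos(2\pi ij/n),\qquad \beta=(n^{1/2}+1,0,\dots,0)^T,\qquad\gamma=n.$$

Then $\Omega$ is the identity and $\Delta=n^{1/2}$, so all the printed hypotheses of Giurcanu's theorem hold. However, $1\in\hat K$ exactly when $|n+n^{1/2}+Z|\le n\bar\sigma$, where $Z=n^{1/2}(\bar\beta_1-\beta_1)$ is standard normal. Since $n^{1/2}(\bar\sigma-1)\xrightarrow{d}N(0,1/2)$,

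$$\Pr(1\in\hat K)\to1-\Phi(2^{1/2})>0,$$

where $\Phi$ is the standard normal distribution function. The original proof passes over this point just after its display (A.17), where a bound involving $\bar\sigma$ is combined with a condition involving $\sigma$.

### 2.3. Thresholding parameter selection

Condition (2.2a) forces $\gamma$ to exceed $(k\rho_2/\rho_1)^{1/2}$. Corollary 2.1 shows that the same proof admits much smaller thresholds, with no restriction on $\rho_2$.

**Corollary 2.1.** *Suppose that A.1–A.2 hold, that $\gamma/p^{1/4}\to\infty$, and that $|\theta_j|\ge2\gamma$ for all $j\in J_\beta$. Then conclusions (i) and (ii) of Theorem 2.1 hold, and*

$$\Pr(\hat K\ne K_\beta)\le\frac{48\kappa p}{\gamma^4}+\frac{8\kappa}{n-p}.$$

For example, if $p\to\infty$ and the non-zero coefficients are bounded away from zero, then A.2 alone ensures that $\gamma=p^{1/2}$ meets these requirements for large $n$.

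## Appendix

Let $H=X(X^TX)^{-1}X^T=(h_{il})$ and $R=\bar\sigma/\sigma$, and let $e_j$ denote a coordinate vector.

*Proof of Lemma 2.1.* Write $\Pi=(\pi_{il})$. Since $\operatorname{tr}(\Pi)=r$,

$$\|\Pi\xi\|^2-r=\sum_i\pi_{ii}(\xi_i^2-1)+2\sum_{i<l}\pi_{il}\xi_i\xi_l .$$

By independence, the summands are centered and pairwise uncorrelated. As $\kappa\ge1$, the variance is

$$(\kappa-1)\sum_i\pi_{ii}^2+2\sum_{i\ne l}\pi_{il}^2\le2\kappa\operatorname{tr}(\Pi^2)=2\kappa r.\qquad\square$$

*Proof of Lemma 2.2.* The vector $u_j=(n/\omega_{jj})^{1/2}X(X^TX)^{-1}e_j$ has norm one. With $Z_j=u_j^T\xi$, we have

$$\frac{n^{1/2}\bar\beta_j}{\sigma\omega_{jj}^{1/2}}=\theta_j+Z_j,\qquad R^2=\frac{\|(I_n-H)\xi\|^2}{n-p}.$$

Lemma 2.1, applied to $u_ju_j^T$ and to $I_n-H$, gives

$$\mathrm E(Z_j^4)\le1+2\kappa\le3\kappa,\qquad v^2\le2\kappa/(n-p).$$

Now $j\in\hat K$ if and only if $|\theta_j+Z_j|-\gamma R\le0$. The left side differs from $|\theta_j|-\gamma$ by at most $|Z_j|+\gamma|R-1|$, and $|\theta_j|-\gamma$ equals $-d_j$ on $K_\beta$ and $d_j$ on $J_\beta$. Thus $j$ can be misclassified only if $|Z_j|+\gamma|R-1|\ge d_j$. Since $|R-1|\le|R^2-1|$,

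$$\Pr(\hat K\ne K_\beta)\le\sum_{j=1}^p\Pr\big(|Z_j|\ge d_j/2\big)+\Pr\big(\gamma|R^2-1|\ge d/2\big).$$

Markov's inequality for $Z_j^4$ and $(R^2-1)^2$ gives (2.3). $\square$

*Proof of Theorem 2.1.* (i) Since $\omega_{jj}\le1/\rho_1$, we have $d_j\ge\Delta>0$ on $J_\beta$. The left sides of (2.2a) and (2.2b) are at most $\gamma^2/k^{1/2}$ and $\Delta^2/q^{1/2}$. Hence

$$\sum_{j=1}^pd_j^{-4}\le\frac{k}{\gamma^4}+\frac{q}{\Delta^4}\to0,\tag{A.1}$$

where a term is omitted if $k=0$ or $q=0$. In particular, $d\to\infty$.

By Lemma 2.2, it remains to check (2.4) when $\min_{j\in J_\beta}|\beta_j|\le C$. In that case $\Delta>0$ and $\rho_1\le1$ give $\gamma<Cn^{1/2}/\sigma$. So $\gamma v=O(1)$, and $\gamma v/d\to0$. (When $q=0$, simply $\gamma v/d=v\to0$.)

(ii) Write $J=J_\beta$, and let $H_J$ be the projection onto the column space of $X_J$. Put $w=X_J(X_J^TX_J)^{-1}a_J$, so that $\|w\|^2=n^{-1}a_J^T\Omega_{JJ}^{-1}a_J>0$, and let $u=w/\|w\|$. On the event $\{\hat K=K_\beta\}$,

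$$\hat s^{-1/2}a^T(\hat\beta-\beta)=\frac{u^T\xi}{S},\qquad\text{where}\quad S^2=\frac{\|(I_n-H_J)\xi\|^2}{n-q}.$$

By Lemma 2.1, $S\to1$ in probability. Since $u=Hu$, the Cauchy–Schwarz inequality gives $u_i^2\le\|He_i\|^2=h_{ii}$. Thus, by condition A.2,

$$\sum_{i=1}^n\mathrm E(u_i\xi_i)^4\le\kappa\max_ih_{ii}\le\frac{\kappa\max_i\|X_i\|^2}{n\rho_1}\to0.\tag{A.2}$$

Lyapunov's theorem (Billingsley, 1995, Theorem 27.3) states that a sum of independent centered variables tends in law to $N(0,1)$ if their variances add up to one and the sum of their fourth moments tends to zero. Hence $u^T\xi\xrightarrow{d}N(0,1)$, and (ii) follows from (i) and Slutsky's theorem. $\square$

*Remark.* The same proof applies if an intercept is removed by centering the response. The vectors $u_j$ and $u$ are orthogonal to the constants, so the only change is that each residual projection loses one unit of rank. If $\Pi$ has rank $m-1$, Lemma 2.1 still gives

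$$\mathrm E\big(\|\Pi\xi\|^2/m-1\big)^2\le\{2\kappa(m-1)+1\}/m^2\le2\kappa/m,$$

which is all that was used about $R$ and $S$.

*Proof of Theorem 2.2.* We first show that $(R^2-1)/v\xrightarrow{d}N(0,1)$. We have

$$(n-p)(R^2-1)=\sum_{i=1}^n(\xi_i^2-1)-\big(\|H\xi\|^2-p\big).$$

Suppose that $\kappa>1$. By Lemma 2.1, the last term has $L^2$ norm $O(p^{1/2})=o(n^{1/2})$. So $(n-p)v/\{(\kappa-1)n\}^{1/2}\to1$, and the classical central limit theorem proves the claim.

If $\kappa=1$, the $\xi_i$ are independent random signs, and we use the following case of a theorem of de Jong (1987). For symmetric matrices $A$ with zero diagonal whose spectral norms satisfy $\|A\|^2/\operatorname{tr}(A^2)\to0$, the form $\xi^TA\xi$ divided by its standard deviation tends in law to $N(0,1)$. Here $(n-p)(R^2-1)=\xi^TA\xi$ with $A=\operatorname{diag}(H)-H$. We have $\|A\|\le2$ and, by (A.2), $\operatorname{tr}(A^2)\ge p(1-\max_ih_{ii})\to\infty$. The claim follows.

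Since $R\to1$ in probability, in both cases $(R-1)/v\xrightarrow{d}N(0,1/4)$.

Now suppose that (2.4) fails, so that $d\le M\gamma v$ along a subsequence, for some finite $M$. Because $v\to0$, eventually $d<\gamma$ along this subsequence, and then $|\theta_j|=\gamma+d$ for some $j\in J_\beta$. If $|Z_j|\le d$ and $R\ge1+2Mv$, then

$$|\theta_j+Z_j|\le\gamma+2d\le\gamma R,$$

so $j\in\hat K$. As $\mathrm E(Z_j^2)=1$, and $d\to\infty$ by (A.1), along the subsequence

$$\Pr(\hat K\ne K_\beta)\ge\Pr(R\ge1+2Mv)-d^{-2}\to1-\Phi(4M)>0 .$$

This contradicts the hypothesis. $\square$

*Proof of Corollary 2.1.* Here $d\ge\gamma$, so Lemma 2.2 gives the stated bound, and hence (i). The proof of Theorem 2.1(ii) uses only (i) and conditions A.1–A.2. $\square$
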